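\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathsf X}
\newcommand{\sA}{\mathsf A}
\newcommand{\sT}{\mathsf T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\V}{\mathcal V}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cspan}{span}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
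\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Near-Optimal Gradient Complexity of Kernel Based Maximum Entropy Inverse Reinforcement Learning for Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of gradient evaluations needed to solve the kernel based maximum causal entropy inverse reinforcement learning (IRL) problem for discounted stationary mean-field games (MFGs). Anahtarci, Kariksiz, and Saldi showed that gradient ascent drives the gradient of the associated log-likelihood to zero; their argument gives the rate $k^{-1/2}$. We construct a deterministic quasi-Newton method that, after $k$ evaluations, attains a gradient norm of order $K\log|\sA|/((1-\beta)^2k^{3/2})$ up to logarithmic factors. Here $K$ bounds the features, $\sA$ is the action set, and $\beta$ is the discount factor. The bound does not depend on the number of states or the spectrum of the kernel, and no maximizer needs to exist. It is faster than the rate $1/k$ that is optimal for general smooth concave functions. For methods that move in the span of past gradients, and for $\log|\sA|\le(1-\beta)k\le|\sA|^{1/4}/6$, we prove a lower bound that matches in $k$, $K$, $|\sA|$, and $\beta$. The upper bound extends to non-stationary games.
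\end{abstract}

\noindent\textbf{Keywords}: Inverse reinforcement learning, maximum causal entropy, mean-field games, oracle complexity, quasi-Newton methods, reproducing kernel Hilbert spaces.

\section{Introduction}

Mean-field games (MFGs) describe a large population through one representative agent who responds to the distribution of the others \cite{HuMaCa06,LaLi07}. A stationary mean-field equilibrium (MFE) consists of a state distribution and a best response to it that leaves it invariant \cite{AdJoWe15}. When equilibrium behavior is observed but the reward is unknown, one is led to inverse reinforcement learning (IRL).

Maximum-margin and adversarial IRL methods for finite-horizon MFGs appear in \cite{YaLiLiHu22,ChZhLiWi23}. The maximum causal entropy principle \cite{ZiBaDe10,ZhBlBa18} was brought to stationary MFGs with linear rewards in \cite{AnKaSa25}. Our starting point is the work of Anahtarci, Kariksiz, and Saldi \cite{AKS}, in which the reward lies in a reproducing kernel Hilbert space (RKHS). They introduce a log-likelihood $\V$ whose gradient is the violation of the IRL constraints. They prove that any stationary point of $\V$ solves the IRL problem, that $\V$ is smooth, and that gradient ascent satisfies $\|\nabla\V(\theta_k)\|\to0$ \cite[Theorem~4.2, Proposition~5.1, Theorem~5.1]{AKS}. With the smoothness constant stated there, their proof bounds the smallest of the first $k$ gradient norms by
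\[
O\bigg(\frac{K\sqrt{\log|\sA|}}{(1-\beta)^2\,k^{1/2}}\bigg).
\]
An average-reward counterpart is developed in \cite{Alkir26}. Every gradient evaluation requires the solution of a soft Bellman equation, so it is natural to ask how many evaluations are really needed.

General optimization theory gives a partial answer. The log-likelihood is the negative of the Lagrangian dual, and hence concave; see \cite{SK26} for this identity over a finite horizon. The method of \cite{KF21} therefore attains the rate $1/k$, which is optimal among smooth concave functions with a bounded initial gap \cite{CDHS21}. Faster quasi-Newton rates are known \cite{JM23}, but they depend on the dimension, which here can be as large as the number of state-action pairs. Bounds on the trace of the Hessian are exploited in \cite{Liu23}. We show in Remark~\ref{rem:trace} that such a bound cannot yield our rate, even together with a Lipschitz Hessian.

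The closest work in technique is that of Karmarkar, O'Carroll, and Sidford \cite{KOS26}. They solve $\ell_2$-$\ell_1$ matrix games with $\tO(\eps^{-2/3})$ products with the payoff matrix $A$ and its transpose, which is optimal up to logarithms \cite{KS25,WF26}. With a single state, our problem is a smoothed game of this type. However, their method learns $A$ from products with vectors of its choice, whereas a gradient of $\V$ reveals only $A^{\top}\mathrm{softmax}(A\theta)$. With several states, the policy also depends on $\theta$ through a fixed-point equation.

Our contribution has four parts. (i) Structure: we factor the Hessian of $-\V$ as $B^*B$ and bound the derivative of $B$ in Hilbert--Schmidt norm (Theorem~\ref{thm:third}). (ii) Upper bound: a deterministic method that sees only gradients of $\V$ reaches $\|\nabla\V\|\le\eps$ with $\tO(N_\eps)$ evaluations, where
\begin{equation}\label{eq:N}
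N_\eps\triangleq\bigg(\frac{K\log|\sA|}{(1-\beta)^2\,\eps}\bigg)^{2/3}.
\end{equation}
Its policies converge to the maximum entropy solution even if $\V$ has no stationary point (Theorem~\ref{thm:main}). (iii) Lower bound: methods that move in the span of past gradients need order $N_\eps$ evaluations, including the dependence on the horizon and on $|\sA|$, in the parameter range of Theorem~\ref{thm:lower}. (iv) Non-stationary games: the same upper bound holds for every finite horizon (Theorem~\ref{thm:ns}).

Several ingredients come from earlier work. From \cite{KOS26} we take the idea of centering proximal steps at several earlier iterates in order to control a moving matrix on dyadic time scales, and the principle that each query yields either progress or information about that matrix. Acceleration over balls on which the Hessian is stable is from \cite{Ball20}, the inexact proximal step is from \cite{SS99}, and regularizing to obtain small gradients is from \cite{Nes12}. Log-determinant potentials for quasi-Newton updates go back to \cite{BN89}; ours is the divergence studied in \cite{Sra16}. The expression of the Hessian through cumulative advantages, and its stability on balls, are obtained for finite horizons in \cite{SK26}. Our Hilbert--Schmidt bound is in the spirit of strong self-concordance \cite{LLV20}.

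\section{Preliminaries}

We use the model of \cite{AKS}. The state and action spaces $\sX$ and $\sA$ are finite, $|\sA|\ge2$, and $\beta\in(0,1)$. Facing a population distribution $\mu\in\cP(\sX)$, an agent earns $r(x,a,\mu)$ and moves according to $p(\cdot|x,a,\mu)$. For a policy $\pi:\sX\to\cP(\sA)$, let $J_\mu(\pi)$ be the expected discounted reward when $x(0)\sim\mu$.

\begin{definition}
The pair $(\pi,\mu)$ is an MFE if $\pi$ maximizes $J_\mu$ and $\mu=\sum_{x,a}p(\cdot|x,a,\mu)\,\pi(a|x)\,\mu(x)$.
\end{definition}

The expert plays an MFE $(\pi_E,\mu_E)$ for an unknown reward $r_E$ in an RKHS $\cH$ on $\sX\times\sA\times\cP(\sX)$ with feature map $\Phi$. From now on the mean-field term and the initial distribution are both $\mu_E$. Define
\[
f(x,a)\triangleq\big(\mathrm e_x,\Phi(x,a,\mu_E)\big)\in\R^{\sX}\times\cH,\qquad
\cW\triangleq\cspan\{f(x,a)\},
\]
where $\mathrm e_x$ is a coordinate vector. The space $\cW$ is finite-dimensional, but its dimension enters none of our bounds. Fix $K\ge\max_{x,a}\|f(x,a)\|$ and put
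\[
L\triangleq\frac{2K^2}{(1-\beta)^2},\qquad\Delta\triangleq\frac{\log|\sA|}{1-\beta}.
\]
The occupation measure and the feature expectation of a policy are
\[
\gamma_\pi(x,a)\triangleq\sum_{t\ge0}\beta^t\,{\Pr}^{\pi}\big(x(t)=x,\,a(t)=a\big),\qquad
\langle f\rangle_\pi\triangleq\sum_{x,a}\gamma_\pi(x,a)f(x,a).
\]

\begin{assumption}
As in \cite{AKS}, $\mu_E$ and $\langle f\rangle_{\pi_E}$ are given.
\end{assumption}

For operators, $\|\cdot\|$ and $\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt norms. For $M\succ0$ we write $\|v\|_M^2=\langle v,Mv\rangle$.

\section{Maximum Causal Entropy IRL and the Log-likelihood}

This section recalls the IRL problem and shows that near-maximizers of the log-likelihood approximate its solution. With the causal entropy $H(\pi)\triangleq-\sum_{x,a}\gamma_\pi(x,a)\log\pi(a|x)$, the problem is
\[
\mathbf{(OPT)}\qquad\text{maximize}_\pi\ H(\pi)\quad\text{subject to}\quad\langle f\rangle_\pi=\langle f\rangle_{\pi_E}.
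\]
The $\R^{\sX}$ block of the constraint says that $\gamma_\pi$ has state marginal $\mu_E/(1-\beta)$. Any solution $\pi^*$ forms an MFE with $\mu_E$ \cite[Propositions~3.1 and~3.2]{AKS}.

For $\theta\in\cW$, the soft Bellman equations are
\[
Q^\theta(x,a)=\langle\theta,f(x,a)\rangle+\beta\sum_yp(y|x,a,\mu_E)V^\theta(y),\qquad
V^\theta(x)=\log\sum_ae^{Q^\theta(x,a)},
\]
and $\pi^\theta(a|x)=e^{Q^\theta(x,a)-V^\theta(x)}$. The implicit function argument of \cite[Theorem~4.1]{AKS} is applied to a smooth map, so these quantities are infinitely differentiable in $\theta$. The log-likelihood and its gradient are \cite[proof of Theorem~4.2]{AKS}
\begin{equation}\label{eq:grad}
\V(\theta)\triangleq\sum_{x,a}\gamma_{\pi_E}(x,a)\log\pi^\theta(a|x),\qquad
\nabla\V(\theta)=\langle f\rangle_{\pi_E}-\langle f\rangle_{\pi^\theta}.
\end{equation}
Let $\cL(\pi,\theta)\triangleq H(\pi)+\langle\theta,\langle f\rangle_\pi-\langle f\rangle_{\pi_E}\rangle$ and $\cG(\theta)\triangleq\max_\pi\cL(\pi,\theta)$. Write $\KL(\pi\|\pi')\triangleq\sum_{x,a}\gamma_\pi(x,a)\log\frac{\pi(a|x)}{\pi'(a|x)}\ge0$.

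\begin{proposition}\label{prop:dual}
We have $\cG=-\V\ge0$ and $\cG(0)=\Delta$. Problem $\mathbf{(OPT)}$ has a solution $\pi^*$, and $\KL(\pi^*\|\pi^\theta)=\sup\V-\V(\theta)$ for every $\theta$.
\end{proposition}

\begin{proof}
By the soft Bellman equations and telescoping, $\sum_{x,a}\gamma_\pi\log\pi^\theta=\langle\theta,\langle f\rangle_\pi\rangle-\sum_x\mu_E(x)V^\theta(x)$ for every $\pi$. Subtracting the same identity for $\pi_E$ gives
\begin{equation}\label{eq:lag}
\cL(\pi,\theta)=-\V(\theta)-\KL(\pi\|\pi^\theta).
\end{equation}
Hence $\cG=-\V\ge0$, and $\cG(0)=\Delta$ because $\pi^0$ is uniform.

The occupation measures form a compact convex set, on which $H$ is continuous and concave (by the log-sum inequality). Since $\pi_E$ is feasible, $\pi^*$ exists. As $\cL$ is affine in $\theta$, the minimax theorem \cite{Sion58} gives $\inf\cG=\max_\pi\inf_\theta\cL=H(\pi^*)$. Now take $\pi=\pi^*$ in \eqref{eq:lag}.
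\end{proof}

\begin{remark}
The supremum of $\V$ is attained only in degenerate games. If $\nabla\V(\theta)=0$, then $\pi^\theta$ earns as much as $\pi_E$ under $r_E$, and so it is optimal. It uses every action at every reachable state, so every policy is optimal for $r_E$. We therefore avoid bounds that involve the distance to a maximizer.
\end{remark}

\begin{definition}\label{def:fo}
A first-order method produces points $\theta^0=0,\theta^1,\dots$ with $\theta^j\in\cspan\{\nabla\V(\theta^i):i<j\}$. Its output after $k$ gradient evaluations is $\theta^k$.
\end{definition}

\section{Regularity of the Log-likelihood}

In this section we control how fast the Hessian of $\cG$ can change. Fix $\theta$, run the chain $z(t)=(x(t),a(t))$ under $\pi^\theta$, and stop it at an independent time $\zeta$ with $\Pr(\zeta\ge t)=\beta^t$. Throughout the section, $\sum_t$ means $\sum_{t=0}^{\zeta}$. The stopped path $\omega$ ranges over a countable set $\Omega$, and its probability $P^\theta(\omega)$ is $\prod_t\pi^\theta(a(t)|x(t))$ times a positive factor that does not depend on $\theta$.

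For a function $g$ from $\sX\times\sA$ to a Euclidean space, let
\[
Q_g(z)\triangleq E\Big[\sum_tg(z(t))\,\Big|\,z(0)=z\Big],\qquad
V_g(x)\triangleq\sum_a\pi^\theta(a|x)Q_g(x,a),\qquad A_g\triangleq Q_g-V_g.
\]

\begin{lemma}\label{lem:mart}
For any initial state distribution, $1_{\{t\le\zeta\}}A_g(z(t))$ is a martingale difference sequence, and
\[
E\Big\|\sum_tA_g(z(t))\Big\|^2=E\sum_t\|A_g(z(t))\|^2\le E\Big\|\sum_tg(z(t))\Big\|^2.
\]
If $g$ is scalar, $g\ge0$, and $Q_g\le c$, then $E(\sum_tg(z(t)))^j\le j!\,c^j$ for all integers $j\ge1$.
\end{lemma}

\begin{proof}
Reveal in turn $x(0)$, then $a(0)$, then whether $\zeta\ge1$ together with $x(1)$, then $a(1)$, and so on. When $a(t)$ is revealed, the conditional expectation of $\sum_sg(z(s))$ changes by $1_{\{t\le\zeta\}}A_g(z(t))$. Orthogonality of martingale increments gives the first claim. For the second, bound the $j$th power by $j!\sum_{t_1\le\dots\le t_j\le\zeta}\prod_ig(z(t_i))$, and sum out $t_j,\dots,t_1$ using the Markov property.
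\end{proof}

Let $\psi\triangleq\nabla\log\pi^\theta$ and $S\triangleq\nabla\log P^\theta=\sum_t\psi(z(t))$. Define $B(\theta):\cW\to\ell^2(\Omega)$ by
\[
(B(\theta)u)(\omega)\triangleq2\,\partial_u\sqrt{P^\theta(\omega)}=\sqrt{P^\theta(\omega)}\,\langle S(\omega),u\rangle,
\]
where $\partial_u$ is the derivative in $\theta$ along $u$.

\begin{proposition}\label{prop:hess}
We have $\nabla^2\cG(\theta)=B(\theta)^*B(\theta)$ and $\|B(\theta)\|_\HS^2\le L$. In particular, $\V$ is concave and $L$-smooth.
\end{proposition}

\begin{proof}
Differentiating the soft Bellman equations gives $\nabla Q^\theta=Q_f$ and $\nabla V^\theta=V_f$, so $\psi=A_f$. Put $b_v(x)\triangleq\sum_a\pi^\theta(a|x)\langle\psi(x,a),v\rangle\psi(x,a)$. Since $\sum_a\pi^\theta\psi=0$, a second differentiation gives
\[
\partial_v\nabla V^\theta(x)=b_v(x)+\sum_a\pi^\theta(a|x)\,\partial_v\nabla Q^\theta(x,a),\qquad
\partial_v\nabla Q^\theta(x,a)=\beta\sum_yp(y|x,a,\mu_E)\,\partial_v\nabla V^\theta(y).
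\]
This linear system has a unique solution, and therefore
\begin{equation}\label{eq:dpsi}
\partial_v\nabla V^\theta=V_{b_v},\qquad\partial_v\psi=A_{b_v}-b_v.
\end{equation}
The function $\cG$ differs from $\sum_x\mu_E(x)V^\theta(x)$ by a linear term. By orthogonality of the martingale differences, $\nabla^2\cG(\theta)v=E\sum_tb_v(x(t))=E[\langle S,v\rangle S]=B^*Bv$. Finally, for any initial state distribution, Lemma~\ref{lem:mart} gives
\begin{equation}\label{eq:trace}
E\|S\|^2=E\sum_t\|\psi(z(t))\|^2\le K^2E(\zeta+1)^2=\frac{K^2(1+\beta)}{(1-\beta)^2}\le L.
\end{equation}
Since $\|B\|_\HS^2=E\|S\|^2$, the proof is complete.
\end{proof}

Fix $0<\eta\le L$ and define
\[
F(\theta)\triangleq\cG(\theta)+\frac\eta2\|\theta\|^2,\qquad
\kappa\triangleq1+\frac L\eta,\qquad\ell\triangleq\lceil\log_2\kappa\rceil,\qquad
\Gamma\triangleq150\,(42\ell)^3L.
\]
Then $\eta I\preceq\nabla^2F\preceq\kappa\eta I$. We write
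\[
\|v\|_\theta^2\triangleq\|B(\theta)v\|^2+\eta\|v\|^2,\qquad
D(\theta',\theta)\triangleq F(\theta')-F(\theta)-\langle\nabla F(\theta),\theta'-\theta\rangle.
\]
The derivative $\partial_vB$ below is taken separately at each $\omega$.

\begin{theorem}\label{thm:third}
For all $\theta,v\in\cW$, we have $\|\partial_vB(\theta)\|_\HS\le\sqrt\Gamma\,\|v\|_\theta$. Consequently, for all $\theta,\theta'$,
\begin{align}
\nabla^2F(\theta')&\preceq e^{2\sqrt\Gamma\|\theta'-\theta\|}\,\nabla^2F(\theta),\label{eq:stable}\\
\|B(\theta')-B(\theta)\|_\HS^2&\le6\ell\,\Gamma\,D(\theta',\theta).\label{eq:HS}
\end{align}
\end{theorem}

\begin{proof}
Let $\|v\|=1$. Differentiating $B$ gives $\|\partial_vB\|_\HS^2=E\|\frac12\langle S,v\rangle S+\partial_vS\|^2$. Set
\[
U\triangleq\sum_t\sum_a\pi^\theta(a|x(t))\langle\psi(x(t),a),v\rangle^2,\qquad
Z\triangleq\sum_t\sum_a\pi^\theta(a|x(t))\|\psi(x(t),a)\|^2.
\]
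By \eqref{eq:dpsi}, Lemma~\ref{lem:mart}, and the Cauchy--Schwarz inequality,
\[
E\|\partial_vS\|^2\le4E\Big\|\sum_tb_v(x(t))\Big\|^2\le4E[UZ].
\]

We next bound moments. We have $\|\psi\|^2\le4K^2/(1-\beta)^2=2L$. By \eqref{eq:trace}, $Q_g\le3L$ both for $g=\|\psi\|^2$ and for $g=\sum_a\pi^\theta\|\psi\|^2$. By Lemma~\ref{lem:mart}, the variables $Z$ and $[S]\triangleq\sum_t\|\psi(z(t))\|^2$ have $L^j$ norm at most $3Lj$. Burkholder's inequality for Hilbert space valued martingales \cite{Bur88} states that $E\|S\|^q\le(q-1)^qE[S]^{q/2}$ for $q\ge2$. Hence $Z$ and $\|S\|^2$ both have $L^j$ norm at most $12Lj^3$.

Take $j=42\ell$ and $c=24Lj^3$. Since $24j^3\le2^{j/2}$ for $j\ge42$, we have $c2^{-j}\le L/\kappa\le\eta$. Using $U\le Z$ and $EU=\|Bv\|^2$,
\[
E[UZ]\le c\,EU+E[Z^21_{\{Z>c\}}]\le c\,EU+c^2E(Z/c)^j\le c\,EU+c^22^{-j}\le c\|v\|_\theta^2.
\]
The same computation applies with $(\langle S,v\rangle^2,\|S\|^2)$ in place of $(U,Z)$. Thus $\|\partial_vB\|_\HS\le(\frac12+2)\sqrt c\,\|v\|_\theta=\sqrt\Gamma\|v\|_\theta$.

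Now let $u=\theta'-\theta$ and $\theta_s=\theta+su$. Mixed partial derivatives commute, so $(\partial_uB)v=(\partial_vB)u$. Minkowski's integral inequality gives
\[
\|v\|_{\theta_s}-\|v\|_\theta\le\|(B(\theta_s)-B(\theta))v\|\le\sqrt\Gamma\,\|u\|\int_0^s\|v\|_{\theta_\sigma}\,d\sigma,
\]
and \eqref{eq:stable} follows from Gr\"onwall's lemma.

For \eqref{eq:HS}, let $a(s)=\|u\|_{\theta_s}$ and $D=D(\theta',\theta)=\int_0^1(1-s)a(s)^2ds$. Strong convexity gives $\int_0^1a^2\le\kappa\eta\|u\|^2\le2\kappa D$. Therefore
\[
\|B(\theta')-B(\theta)\|_\HS^2\le\Gamma\Big(\int_0^1a\Big)^2
\le\Gamma\int_0^1\Big(1-s+\frac1\kappa\Big)a(s)^2ds\int_0^1\frac{ds}{1-s+1/\kappa}
\le3\Gamma D\log(1+\kappa),
\]
and $\log(1+\kappa)\le2\ell$.
\end{proof}

\section{Maximum Log-Likelihood Quasi-Newton Algorithm}

We now minimize $F$ by accelerated proximal steps, each computed with a preconditioner that is learned from gradient differences. Inequality \eqref{eq:stable} makes each proximal problem nearly quadratic, and \eqref{eq:HS} lets us reuse the preconditioner. In this section, $\tO(\cdot)$ hides an absolute constant times a fixed power of $\log(2+L\Delta/\eta)$.

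Let $\rho\triangleq1/(1000\sqrt\Gamma)$. Algorithm~\ref{alg:prox} receives $y\in\cW$ and $0<\tau\le1/(4\eta)$ with $\tau\|\nabla F(y)\|\le\rho$, and approximately minimizes
\[
\phi(w)\triangleq\tau F(w)+\tfrac12\|w-y\|^2,\qquad I\preceq\nabla^2\phi\preceq(1+\kappa/4)I\preceq\kappa I.
\]
It also modifies a stored operator $M$ with $I\preceq M\preceq2\kappa I$. The map $\clip$ moves each eigenvalue to the nearest point of $[1,2\kappa]$.

\begin{algorithm}[H]
\caption{Quasi-Newton Proximal Step}\label{alg:prox}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y$, $\tau$, stored operator $M$
\STATE $w\leftarrow y$, $g\leftarrow\nabla\phi(y)$
\WHILE{$\|g\|>\|w-y\|/(2\kappa)$}
\STATE $s\leftarrow-\min\{1,3\rho/\|M^{-1}g\|\}\,M^{-1}g$, \quad $d\leftarrow\nabla\phi(w+s)-g$
\IF{$\|Ms-d\|_{M^{-1}}\le\frac12\|s\|_M$}
\STATE (accept) $w\leftarrow w+s$, $g\leftarrow g+d$
\ELSE
\STATE (reject) $u\leftarrow(Ms-d)/\|Ms-d\|_{M^{-1}}$, \quad $v\leftarrow(Ms+d)/\|Ms+d\|_{M^{-1}}$
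\STATE $M\leftarrow\clip\big(M-\frac1{40}(uv^*+vu^*)\big)$
\ENDIF
\ENDWHILE
\STATE \textbf{Return:} $w$
\end{algorithmic}
\end{algorithm}

Say that an operator $C$ is \emph{admissible} for a call if $I\preceq C\preceq2\kappa I$ and $C/1.05\preceq\nabla^2\phi(w)\preceq1.05\,C$ whenever $\|w-y\|\le5\rho$. By \eqref{eq:stable}, $\nabla^2\phi(y)$ is admissible. We use the potential
\[
\Psi(M,C)\triangleq\log\det\frac{M+C}2-\frac12\log\det M-\frac12\log\det C,
\]
which is nonnegative by concavity of $\log\det$.

\begin{lemma}\label{lem:prox}
For every admissible $C$, each rejection lowers $\Psi(M,C)$ by at least $1/800$. Algorithm~\ref{alg:prox} terminates, its output satisfies $\|w-y\|\le2\tau\|\nabla F(y)\|$, and a call with $b$ rejections uses $O(\ell+b)$ gradient evaluations.
\end{lemma}

\begin{proof}
Let $g_0=\nabla\phi(y)=\tau\nabla F(y)$. By strong convexity, $\min\phi\ge\phi(y)-\rho^2/2$, and $\phi(w)\le\phi(y)$ implies $\|w-y\|\le2\|g_0\|\le2\rho$. Suppose inductively that $\phi(w)\le\phi(y)$. The segment from $w$ to $w+s$ then lies within distance $5\rho$ of $y$. So $d=\bar Cs$, where the averaged Hessian $\bar C$ satisfies $\bar C\succeq I$ and $C/1.05\preceq\bar C\preceq1.05\,C$.

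Consider an acceptance. Then $\langle s,\bar Cs\rangle\le\frac32\|s\|_M^2$ and $\langle g,s\rangle\le-\|s\|_M^2$, so
\[
\phi(w+s)-\phi(w)\le\Big(-\frac23+\frac{1.05^2}2\Big)\langle s,\bar Cs\rangle\le-\frac{\|s\|^2}{10}.
\]
This continues the induction and rules out $\|s\|=3\rho$. Hence $Ms=-g$, and the acceptance test says that $\|g\|_{M^{-1}}$ is at least halved.

Consider a rejection. Since $\Psi$ is invariant under congruence, we may analyze the update before clipping in coordinates where $M=I$. There $u$ and $v$ are unit vectors. Put $Y=2(I+C)^{-1}-I$, and define $\bar Y$ in the same way from $\bar C$. Then $\|Y-\bar Y\|\le1/10$ and $\bar Y(s+d)=s-d$. As $\|s-d\|>\|s\|/2$,
\[
\langle u,Yv\rangle\ge\frac{\|s-d\|}{\|s+d\|}-\frac1{10}\ge\frac15-\frac1{10}=\frac1{10}.
\]
Let $X=(uv^*+vu^*)/40$, so that $\|X\|_\HS\le1/20$. Concavity of $\log\det$ and the bound $-\log(1-x)\le x+x^2$ for $|x|\le1/2$ give
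\begin{align*}
\Psi(I-X,C)-\Psi(I,C)&\le-\tr\big((I+C)^{-1}X\big)+\tfrac12\tr X+\tfrac12\|X\|_\HS^2\\
&=-\tfrac1{40}\langle u,Yv\rangle+\tfrac12\|X\|_\HS^2\le-\tfrac1{800}.
\end{align*}
Return to the original coordinates. Let $M'$ be positive definite, with unit eigenvector $e$ and eigenvalue $\sigma$. The derivative of $\Psi(M',C)$ with respect to $\sigma$ is $\langle e,(M'+C)^{-1}e\rangle-1/(2\sigma)$. The first term lies between $1/(\sigma+2\kappa)$ and $1/(\sigma+1)$. The derivative is thus nonpositive for $\sigma\le1$ and nonnegative for $\sigma\ge2\kappa$, so clipping does not increase $\Psi$. In particular, there are finitely many rejections.

Before clipping, the new operator lies between $0.95M$ and $1.05M$. After clipping it is at least $(0.95/1.05)M$, so a rejection at most doubles $\|g\|_{M^{-1}}$. After $a$ acceptances and $b$ rejections we therefore have $\|g\|\le\sqrt{2\kappa}\,2^{b-a}\|g_0\|$. While the loop continues, $\|g_0\|\le\|g\|+\kappa\|w-y\|<(1+2\kappa^2)\|g\|$. Hence $a\le b+O(\ell)$.
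\end{proof}

We turn to the outer loop. Let $T=2^m$ be the smallest power of two with $T^3\ge\Gamma\Delta/\eta$; note that $m\ge5$. Put
\[
\alpha\triangleq\frac{2(m+2)}T\le\frac12,\qquad\tau_0\triangleq\frac{\alpha^2}\eta,\qquad
q_l\triangleq\frac{2^{-l}}{2-2^{-m}}\quad(0\le l\le m).
\]
The weights $q_l$ sum to one, and
\begin{equation}\label{eq:budget}
\tau_0\Gamma\Delta\le4(m+2)^2T=\tO(T).
\end{equation}

\begin{algorithm}[H]
\caption{Accelerated Stage with Dyadic Delays}\label{alg:stage}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0$ with $F(\theta_0)\le\Delta$
\STATE Set $\bar w_t\leftarrow\theta_0$ for $t\le0$, and $M_\tau\leftarrow(1+\tau\eta)I$ for $\tau\in\mathcal T\triangleq\{\tau_02^{-j}:j\ge0\}$
\FOR{$t=1,\dots,T$}
\STATE $y_{t,0}\leftarrow(1-\alpha)\sum_lq_l\bar w_{t-2^l}+\alpha\theta_{t-1}$, \quad $\bar\tau\leftarrow\tau_0$, \quad $i\leftarrow0$
\WHILE{$\bar\tau>0$}
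\STATE $i\leftarrow i+1$, \quad $\tau_{t,i}\leftarrow\max\{\tau\in\mathcal T:\tau\le\bar\tau,\ \tau\|\nabla F(y_{t,i-1})\|\le\rho\}$
\STATE $w_{t,i}\leftarrow$ output of Algorithm~\ref{alg:prox} on $(y_{t,i-1},\tau_{t,i},M_{\tau_{t,i}})$
\STATE $y_{t,i}\leftarrow y_{t,i-1}-\tau_{t,i}\nabla F(w_{t,i})$, \quad $\bar\tau\leftarrow\bar\tau-\tau_{t,i}$
\ENDWHILE
\STATE $\bar w_t\leftarrow\sum_{j\le i}(\tau_{t,j}/\tau_0)\,w_{t,j}$, \quad $\theta_t\leftarrow\theta_{t-1}+(y_{t,i}-y_{t,0})/\alpha$
\ENDFOR
\STATE \textbf{Return:} $\frac1T\sum_{t=1}^T\bar w_t$
\end{algorithmic}
\end{algorithm}

Let $\theta_\star$ minimize $F$. Write $\delta_t\triangleq F(\bar w_t)-F(\theta_\star)$, $d_{t,i}\triangleq\|w_{t,i}-y_{t,i-1}\|$, $J\triangleq\lceil\log_2(1000\kappa T^2)\rceil$, and
\[
\mathcal E_t\triangleq\sum_i\frac{\tau_{t,i}}{\tau_0}\Big(D(w_{t,i},\bar w_t)+\frac14\sum_l2^{-l}D(\bar w_{t-2^l},w_{t,i})\Big)+\sum_i\frac{d_{t,i}^2}{4\tau_0}.
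\]

\begin{lemma}\label{lem:energy}
Algorithm~\ref{alg:stage} terminates and at least halves $F-F(\theta_\star)$. Moreover, $\sum_{t=1}^T\mathcal E_t\le(m+2)\Delta$, and throughout $\tau_0\|\nabla F(y_{t,i})\|\le2^J\rho$ and $\tau_{t,i}\ge\tau_02^{-J}$.
\end{lemma}

\begin{proof}
Consider one call, and let $y^+=y-\tau\nabla F(w)$. Then $w-y^+=\nabla\phi(w)$, so $\|w-y^+\|\le\|w-y\|/(2\kappa)$. For any $u$,
\begin{align}
\tau\langle\nabla F(w),w-u\rangle&=\tfrac12\big(\|y-u\|^2-\|y^+-u\|^2-\|w-y\|^2+\|w-y^+\|^2\big)\nonumber\\
&\le\tfrac12\|y-u\|^2-\tfrac12\|y^+-u\|^2-\tfrac14\|w-y\|^2.\label{eq:hpe}
\end{align}
Suppose round $t$ terminates. Sum \eqref{eq:hpe} over the round with $u=(1-\alpha)\sum_lq_l\bar w_{t-2^l}+\alpha\theta_\star$. The first and last values of $y-u$ are $\alpha(\theta_{t-1}-\theta_\star)$ and $\alpha(\theta_t-\theta_\star)$. On the left side use
\[
\langle\nabla F(w),w-w'\rangle=F(w)-F(w')+D(w',w),\qquad
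\sum_i\frac{\tau_{t,i}}{\tau_0}\big(F(w_{t,i})-D(w_{t,i},\bar w_t)\big)=F(\bar w_t).
\]
Since $(1-\alpha)q_l\ge2^{-l}/4$ and $\alpha^2/\tau_0=\eta$, division by $\tau_0$ yields
\[
\delta_t-(1-\alpha)\sum_lq_l\delta_{t-2^l}+\mathcal E_t\le\frac\eta2\big(\|\theta_{t-1}-\theta_\star\|^2-\|\theta_t-\theta_\star\|^2\big).
\]
We have $\sum_{t=1}^n\delta_{t-2^l}\le2^l\delta_0+\sum_{t=1}^n\delta_t$, $q_l2^l\le1$, and $\frac\eta2\|\theta_0-\theta_\star\|^2\le\delta_0\le\Delta$. So if the first $n$ rounds terminate,
\begin{equation}\label{eq:energy}
\alpha\sum_{t=1}^n\delta_t+\sum_{t=1}^n\mathcal E_t+\frac\eta2\|\theta_n-\theta_\star\|^2\le(m+2)\delta_0.
\end{equation}

By \eqref{eq:energy} and strong convexity, $\theta_n$ and all $\bar w_t$ with $t\le n$ lie within $\sqrt{T\Delta/\eta}$ of $\theta_\star$. The same holds for $y_{n+1,0}$, and then for every $y_{n+1,i}$ by \eqref{eq:hpe} with $u=\theta_\star$. Hence
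\[
\tau_0\|\nabla F(y_{n+1,i})\|\le\kappa\sqrt{T\Delta/\eta}\le1000\kappa T^2\rho\le2^J\rho.
\]
It follows that $\bar\tau$ stays a multiple of $\tau_02^{-J}$ and that every step is at least $\tau_02^{-J}$. Thus round $n+1$ terminates. Finally, \eqref{eq:energy} with $n=T$ gives $\frac1T\sum_t\delta_t\le\delta_0/2$, and $F$ is convex.
\end{proof}

\begin{lemma}\label{lem:calls}
Algorithm~\ref{alg:stage} calls Algorithm~\ref{alg:prox} $\tO(T)$ times.
\end{lemma}

\begin{proof}
Say that a call is \emph{closing} if $2\tau_{t,i}>\bar\tau$ when it starts, \emph{long} if $d_{t,i}\ge\rho/12$, and \emph{short} if it is neither. A closing call more than halves $\bar\tau$, so each round has at most $J+1$ of them. By Lemma~\ref{lem:energy} and \eqref{eq:budget}, the total number of long calls is at most $576(m+2)\tau_0\Delta/\rho^2=\tO(T)$.

For any call,
\[
\tau\|\nabla F(y^+)\|\le\|y-y^+\|+\tfrac\kappa4\|w-y^+\|\le\tfrac32\|w-y\|\le3\tau\|\nabla F(y)\|.
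\]
Fix a round and put $G_i=\tau_0\|\nabla F(y_{t,i})\|/\rho$, so that $G_i\le3G_{i-1}$. In a short call, $2\tau\le\bar\tau\le\tau_0$, and maximality of $\tau$ gives $2\tau\|\nabla F(y)\|>\rho$. Also $\tau\|\nabla F(y^+)\|\le\rho/8$. Hence $G_{i-1}>1$ and $G_i\le G_{i-1}/4$.

The quantity $\max\{0,1+\log_4G_i\}$ therefore starts at no more than $J+1$, drops by at least one at each short call, and rises by at most one at any other call. So in each round the short calls outnumber the others by at most $J+1$.
\end{proof}

The delays in Algorithm~\ref{alg:stage} are there for the next lemma. They allow us to choose admissible operators that change by a small total rank. These operators appear only in the analysis.

\begin{lemma}\label{lem:rej}
The total number of rejections in Algorithm~\ref{alg:stage} is $\tO(T)$.
\end{lemma}

\begin{proof}
Write $B_t=B(\bar w_t)$ and $B_{t,i}=B(w_{t,i})$. Lemma~\ref{lem:energy}, \eqref{eq:HS}, and \eqref{eq:budget} give
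\begin{equation}\label{eq:var}
\sum_{t,i}\tau_{t,i}\|B_{t,i}-B_t\|_\HS^2=\tO(T),\qquad
\tau_0\sum_{t=1}^T\sum_{l=0}^m2^{-l}\|B_t-B_{t-2^l}\|_\HS^2=\tO(T).
\end{equation}
For the second bound, we apply the triangle inequality through $B_{t,i}$ and average over $i$ with weights $\tau_{t,i}/\tau_0$.

If $c$ is uniform on $\{0,\dots,T-1\}$, then $2^l$ divides $t+c$ with probability $2^{-l}$ for $l\le m$. Let $2^{l(t)}$ be the largest power of two dividing $t+c$. For $1\le t\le T$ we have $l(t)\le m$. By averaging, we can fix $c$ so that
\begin{equation}\label{eq:shift}
\tau_0\sum_{t=1}^T\|B_t-B_{t-2^{l(t)}}\|_\HS^2=\tO(T).
\end{equation}
The map $t\mapsto t-2^{l(t)}$ deletes the lowest nonzero binary digit of $t+c$. Iterating it from $t$, we reach a nonpositive index within $m+1$ steps. On the way we visit $s\ge1$ exactly when $t\in I_s\triangleq[s,s+2^{l(s)})$. Since $B_s=B_0$ for $s\le0$,
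\begin{equation}\label{eq:decomp}
B_{t,i}=B_0+\sum_{s\ge1:\,t\in I_s}\big(B_s-B_{s-2^{l(s)}}\big)+\big(B_{t,i}-B_t\big),
\end{equation}
a sum of at most $m+3$ terms.

Let $\sigma=1/(100(m+3))$. In the last term of \eqref{eq:decomp}, delete the singular values below $\sigma/\sqrt{\tau_{t,i}}$. In each of the other terms, delete those below $\sigma/\sqrt{\tau_0}$. The resulting sum $\widetilde B_{t,i}$ satisfies $\sqrt{\tau_{t,i}}\,\|\widetilde B_{t,i}-B_{t,i}\|\le1/100$. Truncating $X$ at level $\sigma/\sqrt\tau$ leaves rank at most $\tau\|X\|_\HS^2/\sigma^2$. Let $R$ be the sum of the ranks of all truncated terms, counting $B_0$ once, each $s$ once, and each $(t,i)$ once. By \eqref{eq:var}, \eqref{eq:shift}, and $\tau_0\|B_0\|_\HS^2\le\tau_0L\le\tau_0\Gamma\Delta$, we have $R=\tO(T)$.

Define $C_{t,i}\triangleq(1+\tau_{t,i}\eta)I+\tau_{t,i}\widetilde B_{t,i}^*\widetilde B_{t,i}$. The norms $\|v\|_{C_{t,i}}$ and $\|v\|_{\nabla^2\phi(w_{t,i})}$ are both at least $\|v\|$ and differ by at most $\|v\|/100$. Every point within $5\rho$ of $y_{t,i-1}$ is within $7\rho$ of $w_{t,i}$. Since $1.01^2e^{0.014}<1.05$, \eqref{eq:stable} shows that $C_{t,i}$ is admissible for the call $(t,i)$.

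Fix a step length $\tau$. List the operators $C_{t,i}$ of the calls that use $M_\tau$ in chronological order as $C_1,C_2,\dots$, and put $C_0=(1+\tau\eta)I$, which corresponds to $\widetilde B=0$. Each truncated term is present during an interval of calls, so it enters and leaves at most once. A change of rank $j$ in $\widetilde B$ changes $\widetilde B^*\widetilde B$ by rank at most $2j$. Hence $\sum_n\rank(C_{n+1}-C_n)\le4R$.

Suppose $M$, $C$, and $C'$ have spectra in $[1,2\kappa]$. Then $(M+C)^{-1}(M+C')$ and $C^{-1}C'$ each have at most $\rank(C'-C)$ eigenvalues different from one, all in $[1/(2\kappa),2\kappa]$. Therefore
\[
\Psi(M,C')-\Psi(M,C)\le\tfrac32\rank(C'-C)\log(2\kappa).
\]
So the potential $\Psi(M_\tau,C_n)$ starts at zero and gains at most $6R\log(2\kappa)$ in total between calls. It is nonnegative and loses at least $1/800$ at each rejection. Summing over the $J+1$ possible step lengths completes the proof.
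\end{proof}

We can now state the main result. Recall $N_\eps$ from \eqref{eq:N}.

\begin{theorem}\label{thm:main}
Let $0<\eps\le K/(1-\beta)$ and $\eta=\eps^2/(8\Delta)$. Starting from $0$, apply Algorithm~\ref{alg:stage} $\ell$ times in succession, and call the result $\hat\theta_\eps$. This is a first-order method. For an absolute constant $c$, it uses at most $c\,N_\eps\log^c(3+N_\eps)$ gradient evaluations, and the following hold.
\begin{enumerate}
\item[(i)] $\|\nabla\V(\hat\theta_\eps)\|\le\eps$.
\item[(ii)] $\V(u)-\V(\hat\theta_\eps)\le\eps^2\big(\frac{\|u\|^2}{16\Delta}+\frac1{8L}\big)$ for every $u\in\cW$.
\item[(iii)] The policy $\hat\pi_\eps=\pi^{\hat\theta_\eps}$ satisfies $J_{\mu_E}(\hat\pi_\eps)\ge\max_\pi J_{\mu_E}(\pi)-\eps\|r_E\|_\cH$ under the true reward. As $\eps\to0$, $\hat\pi_\eps(\cdot|x)\to\pi^*(\cdot|x)$ whenever $\mu_E(x)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
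By induction, all query points and the ranges of all operators $M_\tau-(1+\tau\eta)I$ lie in the span of the gradients of $\V$ seen so far. Clipping preserves this because $1+\tau\eta\in[1,2\kappa]$. So the method is first-order. Our assumption on $\eps$ gives $\eta\le L$. By Lemmas~\ref{lem:prox}, \ref{lem:calls}, and~\ref{lem:rej}, each stage costs $\tO(T)=\tO((L\Delta/\eta)^{1/3})$ evaluations. Since $L\Delta/\eta=16N_\eps^3$, the count follows.

We have $F(0)=\Delta$ and $F\ge0$. Lemma~\ref{lem:energy} shows that every stage has a valid input, that $F(\hat\theta_\eps)\le\Delta$, and that $F(\hat\theta_\eps)-F(\theta_\star)\le\Delta/\kappa$. Smoothness gives $\|\nabla F(\hat\theta_\eps)\|^2\le2\kappa\eta\cdot\Delta/\kappa=\eps^2/4$. As $\cG\ge0$, we also have $\eta^2\|\hat\theta_\eps\|^2\le2\eta\Delta=\eps^2/4$. These two bounds prove (i). Part (ii) follows from $\cG(\hat\theta_\eps)\le F(u)+\Delta/\kappa$ and $\Delta/\kappa\le\eps^2/(8L)$.

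The first claim of (iii) follows from (i), \eqref{eq:grad}, the reproducing property, and the optimality of $\pi_E$. By (ii), $\V(\hat\theta_\eps)\to\sup\V$, so $\KL(\pi^*\|\hat\pi_\eps)\to0$ by Proposition~\ref{prop:dual}. Since $\gamma_{\pi^*}$ has state marginal $\mu_E/(1-\beta)$, the second claim follows from Pinsker's inequality.
\end{proof}

\begin{remark}
A sharper analysis of gradient ascent could not give this rate. Fix a step size $\gamma$. Take one state and two actions with scalar features $2a$ and $0$, and let the expert use the first action. Then $\V(\theta)=-\log(1+e^{-2a\theta})/(1-\beta)$, and the iterates from $0$ satisfy $0\le\theta_j\le\gamma ja/(1-\beta)$. For $a^2=(1-\beta)/(2\gamma k)$, we get $\V'(\theta_j)\ge(8\gamma k(1-\beta))^{-1/2}$ for all $j\le k$.
\end{remark}

\section{A Matching Lower Bound}

We use the classical device of a chain in which each gradient reveals one new direction \cite{Nes04}. Two issues are specific to our problem. The dynamics must create the factor $(1-\beta)^{-2}$. Also, every feature contains the block $\mathrm e_x$, which threatens to reveal all states at once. We make that block small by replicating the game, and then compensate for it exactly in the choice of kernel.

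\begin{theorem}\label{thm:lower}
Let $\beta\in[1/2,1)$, $K\ge2$, and $\log|\sA|\le(1-\beta)k\le|\sA|^{1/4}/6$. There are an MFG with action set $\sA$, a kernel with $\max\|f\|\le K$, a nonnegative reward $r_E\in\cH$, and an MFE $(\pi_E,\mu_E)$ such that every first-order method satisfies
\[
\|\nabla\V(\theta^k)\|\ge\frac{K\log|\sA|}{700\,(1-\beta)^2\,k^{3/2}}.
\]
\end{theorem}

\begin{proof}
\emph{Parameters.} The hypothesis forces $|\sA|\ge(6\log2)^4>256$. Put
\[
b=\Big\lfloor\frac1{1-\beta}\Big\rfloor,\qquad\nu=\Big\lceil\frac kb\Big\rceil,\qquad n=b\nu+1,\qquad\delta=\frac{\log|\sA|}{2\nu}.
\]
Then $\beta^{b+1}\ge1/8$, $k<n\le2k$, and $\log|\sA|\le\nu\le3(1-\beta)k\le|\sA|^{1/4}/2$. In particular, $1/\nu\le\delta\le1/2$.

Define $m_\nu=2$ and $m_i=\lceil(1+\delta)m_{i+1}\rceil$ for $1\le i<\nu$. Since $m_i+1/\delta\le(1+\delta)(m_{i+1}+1/\delta)$, we have $m_i+1/\delta\le2\nu e^{\delta\nu}=2\nu|\sA|^{1/2}$. Hence $1+\sum_im_i\le|\sA|$. Increase $m_1$ until equality holds.

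\emph{Dynamics.} The transitions are deterministic and do not depend on $\mu$. One copy of the game has a root, gates $1,\dots,b$, and $n$ absorbing leaves. The leaves $1,\dots,n-1$ are the pairs $(g,i)$ with $g\le b$ and $i\le\nu$, in lexicographic order. At the root, one action stays and all others lead to gate $1$. At gate $g$, $m_i$ actions lead to leaf $(g,i)$. The remaining action leads to gate $g+1$, or to leaf $n$ if $g=b$. The state space consists of $n_0$ disjoint copies. The expert always stays at the root, and $\mu_E$ is uniform on the roots.

Let $t_j\le b+1$ be the distance from the root to leaf $j$. Let $\bar y_j$ be the probability that the uniform policy ends there. It equals $m_i|\sA|^{-g}$ for leaf $(g,i)$ and $|\sA|^{-b}$ for leaf $n$. Therefore
\[
\sigma_j\triangleq\bar y_{j+1}/\bar y_j\le1/(1+\delta)\qquad(1\le j<n).
\]

\emph{Kernel.} We use the inner product kernel of features that depend only on the state and are the same in all copies. They equal $\varphi_0$ at roots and gates and $\varphi_0+\varphi_j$ at leaf $j$, where $\varphi_0$ is a unit vector orthogonal to $\varphi_1,\dots,\varphi_n$.

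Let $o_j\in\cP(\sX)$ be the normalized discounted state occupation of an agent who starts from $\mu_E$ and walks directly to leaf $j$. Put $\chi_j=(o_j-\mu_E,\beta^{t_j}\varphi_j)\in\cW$. For a policy $\pi$ that is the same in all copies, let $y_j=E^\pi[\beta^\vartheta1_{\{\text{the path ends in leaf }j\}}]$, where $\vartheta$ is the last time at the root. Then
\begin{equation}\label{eq:chi}
(1-\beta)\big(\langle f\rangle_\pi-\langle f\rangle_{\pi_E}\big)=\sum_{j=1}^ny_j\chi_j.
\end{equation}
We claim that the $\varphi_j$ can be chosen so that, for some orthonormal basis $e_1,\dots,e_n$ of $\cspan\{\chi_j\}$,
\begin{equation}\label{eq:chain}
\chi_j=\frac K{24}(e_j-\sigma_je_{j+1})\quad(j<n),\qquad\chi_n=\frac K{24}e_n.
\end{equation}
Indeed, the Gram matrix of the right sides is positive definite. The Gram matrix of the vectors $o_j-\mu_E$ is $1/n_0$ times a fixed matrix. For large $n_0$ the difference of the two is positive definite, and we take it as the Gram matrix of the vectors $\beta^{t_j}\varphi_j$.

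With this choice $\|\varphi_j\|\le8\sqrt2K/24\le K/2$, so $\|f\|^2\le2+K^2/4\le K^2$. The $\varphi_j$ are linearly independent, so $\cH$ contains the reward $r_E$ that is $0$ on the leaves and $1$ elsewhere. For this reward, $(\pi_E,\mu_E)$ is an MFE.

\emph{One direction per gradient.} Let $\theta\in\cspan\{e_1,\dots,e_j\}$ with $0\le j<n$. The reward $\langle\theta,f\rangle$ is the same in all copies, and hence so is $\pi^\theta$. Let $r'$ equal $\beta^{-t_i}\langle\theta,\chi_i\rangle$ at leaf $i$ and $0$ at roots and gates. Let $V'$ and $\pi'$ be its soft value and soft-optimal policy. By \eqref{eq:chi}, the returns under $r'$ and under $\langle\theta,f\rangle$ differ by a constant over policies that are the same in all copies. Since $\pi'$ maximizes entropy plus return for $r'$, we get $\cL(\pi',\theta)\ge\cL(\pi^\theta,\theta)$. By \eqref{eq:lag}, $\KL(\pi'\|\pi^\theta)=0$. As $\pi'$ visits every state, $\pi'=\pi^\theta$.

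By \eqref{eq:chain}, $r'$ vanishes at all leaves $i>j$. So $V'=\Delta$ at these leaves and at every gate from which only such leaves can be reached. At each gate, all actions that lead to these states are thus equally likely. Consequently $(y_i)_{i>j}$ is proportional to $(\bar y_i)_{i>j}$. The $e_i$ coordinate of \eqref{eq:chi} is $\frac K{24}(y_i-\sigma_{i-1}y_{i-1})$ for $i\ge2$, and it vanishes for $i\ge j+2$. Hence $\nabla\V(\theta)\in\cspan\{e_1,\dots,e_{j+1}\}$. By induction, $\theta^k\in\cspan\{e_1,\dots,e_k\}$.

\emph{Size of the gradient.} Take $\theta=\theta^k$. Since $k<n$, we have $V'=\Delta$ at leaf $n$. Following the path to this leaf gives $V'(\text{root})\ge\beta^{b+1}\Delta\ge\Delta/8$. The probability of staying at the root is $e^{-(1-\beta)V'(\text{root})}\le|\sA|^{-1/8}\le1/2$, so $\sum_iy_i\ge1/2$. By \eqref{eq:chi}, \eqref{eq:chain}, and the triangle inequality,
\[
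(1-\beta)\|\nabla\V(\theta^k)\|\ge\frac K{24}\Big(1-\frac1{1+\delta}\Big)\|y\|_2\ge\frac K{24}\cdot\frac{2\delta}3\cdot\frac1{2\sqrt{2k}}.
\]
Finally, $\delta\ge\log|\sA|/(6(1-\beta)k)$ and $432\sqrt2<700$.
\end{proof}

\begin{remark}\label{rem:trace}
The rate $k^{-3/2}$ is not a consequence of the trace bound in Proposition~\ref{prop:hess}, even together with a Lipschitz Hessian. Apply Theorem~\ref{thm:lower} with $\beta=1/2$, $K=2$, $|\sA|=\lfloor e^{k/2}\rfloor$, and $k$ large. Consider the nonnegative convex function $\theta\mapsto k^{-1}\cG(k^{1/3}\theta)$. Its value at $0$, the trace of its Hessian, and the Lipschitz constant of its Hessian are all $O(1)$; for the last, use Theorem~\ref{thm:third} with $\eta=L$. Yet after $k$ evaluations, every first-order method has gradient norm $\Omega(k^{-7/6})$ on this function.

Nor do the Hessians of $\cG$ have a common upper bound of small trace. With one state and orthonormal features, concentrating the policy on each of $\lfloor|\sA|/2\rfloor$ disjoint pairs of actions in turn shows that any such bound has trace $\Omega(|\sA|)$.
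\end{remark}

\section{Extension to Non-Stationary Setting}

Consider now the game of \cite[Section~6]{AKS}, with a finite horizon $\sT$, an expert measure flow $\{\mu_E(t)\}$, and features $f_t(x,a)=(\mathrm e_x,\Phi(x,a,\mu_E(t)))$ of norm at most $K$. The constraints require $E[f_t(x(t),a(t))]$ to equal its expert value at each time. The multiplier $\boldsymbol\theta$ has one block for each $t$, and $\boldsymbol\pi^{\boldsymbol\theta}$ is given by the backward soft Bellman recursion.

It is argued in \cite{AKS} that a vanishing log-likelihood gradient enforces only the sum of these constraints over time. In fact, with one multiplier block per time, each constraint is a separate block of the gradient, and our method applies.

\begin{theorem}\label{thm:ns}
For $0<\eps\le K/(1-\beta)$, the method of Theorem~\ref{thm:main}, applied to the non-stationary log-likelihood, finds $\hat{\boldsymbol\theta}$ with
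\[
\sum_{t=0}^{\sT-1}\beta^{2t}\Big\|E^{\boldsymbol\pi_E}\big[f_t(x(t),a(t))\big]-E^{\boldsymbol\pi^{\hat{\boldsymbol\theta}}}\big[f_t(x(t),a(t))\big]\Big\|^2\le\eps^2.
\]
It uses at most $c\,N_\eps\log^c(3+N_\eps)$ gradient evaluations, whatever the value of $\sT$. Part (ii) of Theorem~\ref{thm:main} also holds.
\end{theorem}

\begin{proof}
The evaluation count and parts (i) and (ii) of Theorem~\ref{thm:main} use neither the invariance of $\mu_E$ nor the particular form of $f$. They hold for any finite Markov decision process, any initial distribution, and any features of norm at most $K$.

Take the states $(t,x)$ with $t<\sT$, together with an absorbing state that is entered at time $\sT$. Let the feature of $((t,x),a)$ be $f_t(x,a)$ placed in block $t$, and let the absorbing state have feature $0$. Its soft value is $\Delta$. The soft values at time $t$ then exceed those of the finite-horizon recursion by the constant $\beta^{\sT-t}\Delta$. So the policies coincide, and the two log-likelihoods differ by a constant. By \eqref{eq:grad}, the left side of the display is the squared norm of the gradient.
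\end{proof}

\section{Conclusion}

We showed that the log-likelihood of kernel based maximum causal entropy IRL can be brought to gradient norm $\eps$ with $\tO\big((K\log|\sA|/((1-\beta)^2\eps))^{2/3}\big)$ gradient evaluations. This holds for any kernel and any number of states, and does not require a maximizer. In the range of Theorem~\ref{thm:lower}, no first-order method improves on this bound by more than logarithmic factors.

Several questions remain. We count only gradient evaluations; the method also performs linear algebra in the span of past gradients, its constants and logarithmic factors are large, and we have not tested it numerically. The lower bound concerns methods as in Definition~\ref{def:fo}, so a method that treats the state multiplier separately might depend more mildly on $\beta$. Finally, as in \cite{AKS}, the expert statistics are assumed to be exact, and it would be useful to combine our bounds with a finite-sample analysis.

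\end{document}
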